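# Robust Safety of Open Hybrid Active Objects: Complete Post-Regions for Unbounded Pools of Public Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid active objects combine differential equations with urgent asynchronous calls. Safety of closed programs is undecidable, even when it is robust against perturbations. We show that the modular question, safety in *every context*, is easier. We consider a core calculus with polynomial dynamics and atomic loop-free methods, with a bounded set of safe states and a bound on the number of pending private calls. Time, the rate of calls and the number of pending public calls are unbounded, and calls carry real arguments and timers from bounded ranges. For every rational $\delta\in(0,1)$, an algorithm either returns a modular safety proof or establishes that the $\delta$-perturbed system is unsafe. The proofs use post-regions generated by finitely many pending processes, so these post-regions are complete for robust safety, without an oracle. The problem is Ackermann-complete, and it becomes undecidable if a single private method may have unboundedly many pending calls. For timed objects, with finite data, clocks and lower-bound guards, no robustness is needed: safety is decidable and $\mathbf F_{\omega^{\omega^\omega}}$-complete.

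## 1 Introduction

The parts of a distributed cyber-physical system are often verified before their clients are known. Hybrid Active Objects (Kamburjan et al. 2022) are designed for this situation. An object owns a physical process, and other objects can influence it only by asynchronous calls. Kamburjan (2021, 2023) verifies such objects method by method, with obligations of the form

$$\mathsf{grd}\wedge\mathsf{inv}\rightarrow[\mathsf{body}]\big(\mathsf{inv}\wedge[\mathsf{dyn}\,\&\,\mathsf{pst}]\mathsf{inv}\big).$$

The *post-region* $\mathsf{pst}$ bounds how far the dynamics can run before a pending process must intervene. That work gives three sound analyses that compute post-regions. It leaves open whether any analysis finds post-regions that always suffice.

**Challenge.** A post-region depends on which processes are pending, and there may be arbitrarily many. Time advances only if none of them is enabled, so the passage of time tests for their absence. This is enough to simulate counter machines (Ganty and Majumdar 2009). Assuming that safety survives small perturbations is the usual remedy for undecidability in hybrid systems, but noise does not disturb these counters. Hence no effective proof system is sound and complete for robustly safe closed programs.

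**Witnesses.** Modular verification asks for a stronger property: the object must be safe whatever its clients call. Our starting point is that this property has a monotonicity which the closed one lacks. A pending process of a public method makes nothing possible, because a client could call that method anyway. Its only effect is to stop time. Removing it therefore *adds* behavior, and an invariant needs only lower bounds on the pool of public processes.

We express these bounds by *witnesses*. The invariant states that certain processes are pending, and it relates their arguments and timers to the fields. The post-region is the region in which no witness forces a reaction.

**Witnesses for Continuous Dynamics.** Arbitrary clients also create a difficulty. They may switch the dynamics arbitrarily often in a short time, so an abstraction that rounds the state at every step accumulates unbounded error. For the same reason, a useful perturbation model must leave unassigned fields untouched. We therefore let a discrete *guide* follow the real system at a bounded distance. The guide copies every method execution, but advances its own time only when the real state is about to escape.

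**Contributions.** We work in a core calculus with atomic, loop-free methods and polynomial dynamics. Safety conditions may relate the fields of a fixed finite group of objects.

1. If the safe set and the number of pending private processes are bounded, then every robustly safe system has a witness invariant whose obligations are provable in differential dynamic logic. An algorithm finds such an invariant or shows that the $\delta$-perturbed system is unsafe (Theorem 2).
2. For timed systems with boundedly many pending private processes, witness invariants are complete without robustness, and safety is $\mathbf F_{\omega^{\omega^\omega}}$-complete (Theorem 3).
3. The problem in (1) is Ackermann-complete, and the number of witnesses has no primitive recursive bound. The bound on private processes cannot be dropped, even for one method (Theorem 4).

To our knowledge, (1) is the first decision procedure of this kind, and the first oracle-free completeness theorem, for nonlinear hybrid systems with an unbounded pool of urgent processes.

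**Structure.** Sec. 2 collects the results we use. Sec. 3 defines the calculus and its perturbations. Sec. 4 gives the proof system and the theorems. Sec. 5 discusses related work and Sec. 6 concludes. The longer proofs are in the appendix.

## 2 Preliminaries: Differential Dynamic Logic and Well-Quasi-Orders

An *arithmetic formula* is a first-order formula over the ordered field of reals, with rational constants. In differential dynamic logic ($d\mathcal L$), the formula $[x'=f(x)\,\&\,\psi]\varphi$ states that $\varphi$ holds at the end of every solution that stays in $\psi$ throughout. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm.

**Fact 1.** Arithmetic formulas admit quantifier elimination in elementary time (Collins 1975). For arithmetic $\varphi,\psi$ and polynomial $f$, validity of $\varphi\rightarrow[x'=f(x)\,\&\,\psi]\varphi$ is decidable (Liu et al. 2011), and every valid formula of this form has a $d\mathcal L$ proof (Platzer and Tan 2020).

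We use the fast-growing functions $F_\alpha$ as presented by Schmitz (2016). An *$F_\alpha$-bound* is a function $F_\alpha\circ p$, where $p$ belongs to a level below $\alpha$. For $\alpha\ge\omega$, such bounds absorb primitive recursive overhead. The class $\mathbf F_\alpha$ contains the problems decidable in time within an $F_\alpha$-bound. The class $\mathbf F_\omega$ is *Ackermann*, and problems hard for it are not primitive recursive.

A sequence $y_0,y_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $y_i\le y_j$. We order $\mathbb N^d$ componentwise, and words over $\mathbb N^d$ by subword embedding, where a letter may be mapped to a larger one.

**Fact 2.** In both orders all bad sequences are finite, by the lemmas of Dickson and Higman. Suppose that $y_i$ has size at most $\ell(i+1)$. Then the length of the sequence, as a function of $d+\ell$, has an $F_\omega$-bound for vectors (Figueira et al. 2011) and an $F_{\omega^{\omega^\omega}}$-bound for words (Schmitz and Schnoebelen 2011; Haddad et al. 2012).

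## 3 Hybrid Active Objects in Context

**Example 1.** The following tank has three inlet valves and a drain. Opening a valve schedules a call that closes one a time unit later. Both methods are public.

```
class Tank {
  Int valves = 0;
  physical { Real level = 5: level' = valves - level/10; }
  Unit open() {
    if (level <= 5 && valves < 3) { valves++; this!close() after 1; }
  }
  Unit close() { if (valves > 0) valves--; }
}
```

We want to show $-1\le\mathtt{level}\le 9$. A client that alternates `open` and `close` makes the pool arbitrarily large. Since `close` calls nothing and the class has no controller, all three analyses of Kamburjan (2023) give `close` the post-region $\mathsf{true}$. This is too weak: if a valve stays open forever, the level exceeds 9.

### 3.1 Syntax

A *range* is a nonempty finite set of integers or a compact interval with rational endpoints. A *domain* is a finite product of ranges. Values are always understood to lie in their ranges.

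**Definition 1 (Component).** A component has the following parts.

- There are discrete fields $u$ in a domain $U$ and physical fields $x\in\mathbb R^n$. A *store* is a pair $s=(u,x)$. The dynamics are $x'=f(u,x)$, where $f$ is polynomial with rational coefficients.
- There is a maximal delay $D\in\mathbb N$ and a finite set of methods, each *public* or *private*. Method $m$ has an argument domain, an arithmetic guard $\mathsf{grd}_m(s,a)$ and finitely many branches.
- A *process* $p=(m,a,r)$ consists of a method, an argument and a timer $r\in\mathbb R$. The *shape* of a list of processes is its list of methods.
- A *branch* $b$ has a set of assigned fields, a shape, and an arithmetic formula $R_b(s,a,z,C)$. The formula relates store and argument to new values $z$ for the assigned fields and to a list $C$ of called processes. The list has the given shape and timers in $[0,D]$. We write $s[z]$ for the updated store.
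- The constructor is an arithmetic formula $\mathsf{init}(s,C)$, where $C$ has a fixed shape and timers in $[0,D]$.

A component without public methods is *closed*.

A component stands for a fixed finite group of objects, whose fields together form the store. A loop-free method of the language HABS (Kamburjan et al. 2022) that suspends only at its leading `await` has one branch per path. A delay corresponds to a duration guard whose length is passed by the caller. Calls that leave the component are omitted. We do not model futures, blocking statements, or object creation inside the component.

### 3.2 Runtime Semantics

A *configuration* $c=(s,P)$ consists of a store and a finite multiset $P$ of processes, the *pool*. It is *initial* if it satisfies $\mathsf{init}$. A process $(m,a,r)$ is *enabled* in $s$ if $r\le0$ and $\mathsf{grd}_m(s,a)$ holds. We write $P{\downarrow}t$ for $P$ with all timers decreased by $t$.

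**Definition 2 (Steps).**

- **(call)** $(s,P)\to(s,P+(m,a,r))$ if $m$ is public and $r\in[0,D]$.
- **(run)** $(s,P+p)\to(s[z],P+C)$ if $p=(m,a,r)$ is enabled in $s$ and $R_b(s,a,z,C)$ holds for a branch $b$ of $m$.
- **(time)** $((u,x(0)),P)\to((u,x(T)),P{\downarrow}T)$ if $T>0$, the function $x$ solves the dynamics on $[0,T]$, and for all $t\in[0,T)$ no process of $P{\downarrow}t$ is enabled in $(u,x(t))$.

Rule (call) is the most general context. It accounts for any number of other objects, since these cannot access the fields.

**Definition 3 (Safety).** A *specification* consists of an arithmetic formula $\mathsf{safe}(s)$ and a number $K\in\mathbb N\cup\{\infty\}$. It is *bounded* if $\mathsf{safe}$ defines a bounded set and $K$ is finite. A configuration is *good* if it satisfies $\mathsf{safe}$ and has at most $K$ private processes. A component is *safe* if all configurations reachable from initial ones are good.

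The bound $K$ is verified along with $\mathsf{safe}$. For example, a private controller, which is started once and then calls only itself, contributes 1 to it. We count all finite runs, whether or not they extend to time-divergent ones.

### 3.3 Perturbed Runs

For tuples of the same type, $y\approx_\varepsilon\tilde y$ means $|y-\tilde y|\le\varepsilon$. A process $(m,a,r)$ is *$\varepsilon$-overdue* in $s$ if $r\le-\varepsilon$ and $\mathsf{grd}_m(\tilde s,\tilde a)$ holds for all $(\tilde s,\tilde a)\approx_\varepsilon(s,a)$.

**Definition 4 (Robust Safety).** Let $0\le\delta<1$. A configuration is *$\delta$-initial* if it is $\approx_\delta$ to an initial one. The *$\delta$-steps* are (call) and the following.

- **($\delta$-run)** $(s,P+p)\to(s[z],P+C)$ if some $(\tilde s,\tilde p,\tilde z,\tilde C)\approx_\delta(s,p,z,C)$ satisfies the premises of (run).
- **($\delta$-time)** $((u,x(0)),P)\to((u,x(T)),P{\downarrow}\tau(T))$ if $T>0$ and $x,\tau$ are continuously differentiable with $\tau(0)=0$, $|\tau'-1|\le\delta$ and $|x'-f(u,x)|\le\delta$. For all $t\in[0,T)$, no process of $P{\downarrow}\tau(t)$ may be $\delta$-overdue in $(u,x(t))$.

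A configuration $(s,P)$ is *$\delta$-good* if $(\tilde s,P)$ is good for all $\tilde s\approx_\delta s$. A component is *$\delta$-safe* if all configurations reachable by $\delta$-steps from $\delta$-initial ones are $\delta$-good. It is *robustly safe* if it is $\delta$-safe for some $\delta>0$.

The case $\delta=0$ is the exact semantics, and $\delta$-safety implies $\delta'$-safety for $\delta'\le\delta$. Fields with finite ranges are never perturbed, discrete fields do not drift, and no call is lost. A method perturbs only the fields that it assigns. Otherwise, repeated calls of `close` could move the water level anywhere in zero time.

We write $c\sqsubseteq c'$ if $c'$ arises from $c$ by adding public processes. A *$\delta$-activation* is a ($\delta$-run) step, possibly preceded by the call, with timer 0, of the public process that it runs. An *activation* is a $0$-activation.

**Lemma 1 (Monotonicity).** *If $c\sqsubseteq c'$ and $c'\to c_1'$ is a $\delta$-activation, then there is a $\delta$-activation $c\to c_1$ with $c_1\sqsubseteq c_1'$.*

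*Proof.* If the process that runs is newly called or pending in $c$, take the same step. Otherwise it is public. Call its method with the same argument and timer 0, and run it with the same $z$ and $C$. This is possible because $R_b$ does not read the timer. ∎

## 4 Post-Regions from Witnesses

### 4.1 Witness Invariants

**Definition 5 (Witness Invariant).** A witness invariant $\mathcal I$ is a family of arithmetic formulas $I_w(s,P)$, indexed by a finite set $W$ of shapes with at most $K$ private entries each. Here $P$ is a list $p_1,\dots,p_k$ of shape $w$, where $p_i=(w_i,a_i,r_i)$ has variables $a_i$ and $r_i$. The *width* of $\mathcal I$ is the maximal length of a shape in $W$.

A configuration $c$ *satisfies* $\mathcal I$ if some $c_0\sqsubseteq c$, listed in a suitable order, satisfies some $I_w$. The processes of $c_0$ are the *witnesses*.

For lists $P$ of a fixed shape, satisfaction is expressed by a finite disjunction over the choices of witnesses. We denote it by $\mathsf{inv}(s,P)$, or by $\mathsf{inv}_w$ if the shape is $w$.

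Let $\widetilde\neg\mathsf{grd}_m$ define the closure of $\{x\mid\neg\mathsf{grd}_m(u,x,a)\}$, for fixed $u$ and $a$. The dynamics and the *post-region* of a shape $w$ are

$$\mathsf{dyn}_w\equiv\big(x'=f(u,x),\ r_1'=-1,\dots,r_k'=-1\big),\qquad \mathsf{pst}_w\equiv\bigwedge_{i=1}^k\big(r_i\ge0\vee\widetilde\neg\mathsf{grd}_{w_i}(s,a_i)\big).$$

An *evolution* of a configuration of shape $w$ is a solution of $\mathsf{dyn}_w\,\&\,\mathsf{pst}_w$ that starts in it. Evolutions remain evolutions when processes are removed.

**Definition 6 (Proof Obligations).** The obligation of the constructor is

$$\mathsf{init}(s,C)\rightarrow\mathsf{inv}(s,C).\tag{1}$$

The obligation of a method $m$ is the conjunction, over all $w\in W$ and all branches $b$ of $m$, of

$$I_w(s,P)\wedge r_i\le0\wedge\mathsf{grd}_m(s,a_i)\wedge R_b(s,a_i,z,C)\rightarrow\mathsf{inv}(s[z],P-p_i+C)\tag{2}$$

for each $i$ with $w_i=m$ and, if $m$ is public,

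$$I_w(s,P)\wedge\mathsf{grd}_m(s,a)\wedge R_b(s,a,z,C)\rightarrow\mathsf{inv}(s[z],P+C).\tag{3}$$

The obligation of a shape $w\in W$ is

$$\mathsf{inv}_w\rightarrow\mathsf{safe}\wedge[\mathsf{dyn}_w\,\&\,\mathsf{pst}_w]\mathsf{inv}_w.\tag{4}$$

We call $\mathcal I$ *valid* if all its obligations are valid.

By Fact 1, validity of $\mathcal I$ is decidable, and valid obligations have $d\mathcal L$ proofs.

**Theorem 1 (Soundness).** *Let $\mathcal I$ be valid. The configurations that satisfy $\mathcal I$ are good, include the initial ones, and are closed under steps. In particular, the component is safe.*

*Proof.* Initial configurations satisfy $\mathcal I$ by (1). Let $c$ satisfy $\mathcal I$ through $c_0\sqsubseteq c$. All private processes are witnesses, so $c$ is good by (4).

A (call) step keeps the witnesses. A (run) step executes a witness or a public process, so (2) or (3) applies to $c_0$. In a (time) step the witnesses are disabled on $[0,T)$. By continuity their post-region holds on $[0,T]$, so (4) applies to $c_0$. In each case we obtain a configuration that satisfies $\mathcal I$ and is $\sqsubseteq$ the successor of $c$. ∎

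**Example 2.** For the tank, use the shapes $\mathtt{close}^k$ with $0\le k\le3$ and the formulas

$$\mathtt{valves}=k\ \wedge\ \mathtt{level}\ge0\ \wedge\ \bigwedge_{i\le k}0\le r_i\le1\ \wedge\ \mathtt{level}+\sum_{i\le k}r_i\le8.$$

When `open` adds a witness, the left side of the last inequality is at most $5+3$. When `close` shuts a valve, we give up one witness, whoever made the call. The post-region is $\bigwedge r_i\ge0$, and there the left side has derivative $-\mathtt{level}/10\le0$.

The same argument, with $(r_i+\delta)/(1-\delta)$ in place of $r_i$, confines perturbed runs to $-10\delta\le\mathtt{level}\le5+\delta+3(1+2\delta)/(1-\delta)$ for $\delta=1/100$. So the tank is robustly safe.

### 4.2 Robust Completeness

**Theorem 2 (Robust Completeness).** *There is an algorithm, with an $F_\omega$-bound on its running time, that takes a component, a bounded specification and a rational $\delta\in(0,1)$, and does one of the following.*

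1. *It reports, correctly, that the component is not $\delta$-safe.*
2. *It returns a valid witness invariant. Every store admitted by this invariant is within $\delta$ of the store of a $\delta$-reachable configuration.*

*In particular, every component that is robustly safe for a bounded specification has a valid witness invariant, which is found by trying $\delta=\frac12,\frac14,\dots$*

Fix an input. Compute an integer $B\geq0$ such that $\mathsf{safe}$ implies $|x|\le B$. We treat time as an additional coordinate and put $F(s)=(1,f(s))\in\mathbb R^{n+1}$. Compute integers $M,L\ge1$ such that

$$\|F(s)\|\le M,\qquad\|F(s)-F(\tilde s)\|\le L\,|s-\tilde s|\qquad\text{on }Z=U\times[-B-1,B+1]^n.$$

Choose a radius $\rho$, a step length $h$ and a mesh $\eta>0$ with

$$\rho=\frac{\delta}{16L},\qquad h=\frac{\rho\delta}{16(M+1)^2},\qquad\eta\le\frac{\delta h}{16(n+1)}.\tag{5}$$

We also require that $1/\eta$ is an integer and that all endpoints of ranges are multiples of $\eta$. Every value can then be *rounded* to $\eta\mathbb Z$, within its range, with error at most $\eta$. Let $\mathrm{cut}(r)=\max(r,-1)$, and let $\mathrm{cut}(c)$ apply this to all timers of $c$.

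**Definition 7 (Guide).** A *guide* is a configuration $\hat c=(\hat s,\hat P)$, with $\hat s=(\hat u,\hat x)$, whose numbers lie in $\eta\mathbb Z$ and whose timers lie in $[-1,D+1]$. A *guide step* is a $\delta$-activation between guides, or a *tick*

$$(\hat s,\hat P)\to\mathrm{cut}\big((\hat u,\hat x+\Delta_x),\ \hat P{\downarrow}\Delta_0\big).$$

A tick requires that $\Delta=(\Delta_0,\Delta_x)\in(\eta\mathbb Z)^{n+1}$ satisfies $\|\Delta/h-F(\hat s)\|\le\delta/2$, and that no process of $\hat P$ is $\delta/2$-overdue in $\hat s$.

Every tick has $\Delta_0>0$, and therefore

$$\mathrm{cut}(r-\Delta_0)=\mathrm{cut}(\mathrm{cut}(r)-\Delta_0).\tag{6}$$

**Lemma 2 (Guides Follow Perturbed Runs).** *Let $\mathrm{cut}(c)$ be a $\delta$-good guide with a guide step to $\hat c_1$. Then $\delta$-steps lead from $c$ to some $c_1$ with $\mathrm{cut}(c_1)=\hat c_1$.*

*Proof.* A $\delta$-activation depends on the timer $r$ of the running process only through the condition $r\le\delta$, which cutting does not affect.

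For a tick, follow the line $(\tau(t),x(t))=(0,\hat x)+t\Delta/h$ for $t\in[0,h]$. Its length is $\|\Delta\|\le h(M+1)\le\rho$, so the store stays in $Z$. The velocity differs from $F(\hat u,x(t))$ by at most $\delta/2+L\rho\le\delta$. A process that is $\delta$-overdue somewhere on the line is $\delta/2$-overdue at its start, since $\rho\le\delta/2$. The tick excludes this. So the line is a ($\delta$-time) step, and (6) gives the claim. ∎

Guides advance time in steps of fixed length, while real runs can switch much faster. We relate the two by letting their clocks differ by an offset $\theta$, which is common to all processes. For $e\in\mathbb R^{n+1}$, let $d(e)$ be the Euclidean distance from $e$ to the cube $[-\eta,\eta]^{n+1}$:

$$d(e)^2=\sum_i\max(|e_i|-\eta,0)^2.$$

**Definition 8 (Tracking).** A guide $((\hat u,\hat x),\hat P)$ *tracks* $((u,x),P)$ if there are an offset $\theta\in\mathbb R$ and a method-preserving bijection $(m,a,r)\mapsto(m,\hat a,\hat r)$ from $P$ to $\hat P$ such that

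$$d(\theta,x-\hat x)\le\rho,\qquad u\approx_\eta\hat u,\qquad a\approx_\eta\hat a,\qquad\mathrm{cut}(r+\theta)\approx_\eta\hat r.$$

**Lemma 3 (Tracking).** *Let $\Gamma$ be a set of $\delta$-good guides that contains all $\delta$-initial guides and is closed under guide steps. The configurations tracked by members of $\Gamma$ are good, include the initial ones, and are closed under activations and evolutions.*

The proof is in Appendix A.1. It uses two properties of $d$. First, a freshly rounded coordinate contributes nothing to $d$, so no number of activations increases the error. Second, suppose that the flow is about to push the error beyond $\rho$. Then the vector field has a nonnegative component in the outward direction. A tick that uses its tolerance to steer in this direction reduces the error by a fixed amount.

*Proof of Theorem 2.* We build a forest. Its roots are the $\delta$-initial guides. A node is *expanded*, by adding all its guide successors as children, unless it is $\sqsupseteq$ one of its proper ancestors.

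Before creating the roots, we test whether some $\delta$-initial configuration has $|x|>B$. Before expanding a node, we test whether some $\delta$-activation from it leads to $|x|>B$. If a test succeeds, or if we create a node that is not $\delta$-good, we report that the component is not $\delta$-safe. This is correct, because by Lemma 2 every node is $\mathrm{cut}(c)$ for a $\delta$-reachable $c$. All tests are arithmetic sentences. When they fail, the roots and children are finite in number and computable.

*Termination.* The $\delta$-good guides have finitely many stores and finitely many private parts. Their public parts are vectors that count finitely many kinds of processes. We encode the store and the private part by a unit vector, so that $\sqsubseteq$ becomes the componentwise order. The expanded nodes on a path form a bad sequence. By Fact 2 and König's lemma, the forest is finite. The dimension and the branching degree are elementary in the input size, and pools grow at most linearly along a path. Fact 2 thus gives the time bound.

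*The invariant.* Suppose that no report is made. Let $\Gamma$ be the set of guides that are $\sqsupseteq$ some node. Each of them is $\delta$-good and is $\sqsupseteq$ an expanded node. Lemma 1 applies to activations between guides, and removing processes does not disable a tick. Hence $\Gamma$ is closed under guide steps, and Lemma 3 applies.

Let $W$ be the set of shapes of nodes, and let $I_w$ state that some node of shape $w$ tracks $(s,P)$. This is an arithmetic formula. A configuration tracked by a member of $\Gamma$ satisfies $\mathcal I$: restrict the bijection to the processes of a node below that member.

Lemma 3 now gives (1), (2) and (3). It also gives (4), because an evolution restricts to an evolution of the witnesses. Finally, a tracked store is within $\rho+\eta\le\delta$ of the store of a node. ∎

### 4.3 Timed Components

**Definition 9 (Timed Component).** A component with a specification is *timed* if the following hold.

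- All ranges are finite, and the calls made by the component have integer delays.
- Every physical field is a clock: it has derivative 1, starts at 0, and is assigned only 0.
- Guards, branches and $\mathsf{safe}$ read clocks only by comparing single clocks with integers.
- Guards remain true when clock values increase.

The safe set of a timed component need not be bounded.

**Theorem 3 (Exact Completeness).** *A timed component with finite $K$ is safe if and only if it has a valid witness invariant. Safety of such components is decidable and $\mathbf F_{\omega^{\omega^\omega}}$-complete. Hardness holds with two clocks and only public methods.*

The proof, in Appendix A.2, replaces guides by clock regions. Regions record the order of all timers, so Higman's lemma takes the place of Dickson's.

### 4.4 Lower Bounds

**Theorem 4 (Lower Bounds).** *Fix $\delta=1/10$, and consider components with one physical field and a bounded safe set.*

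1. *Distinguishing $\delta$-safe from unsafe components is $\mathbf F_\omega$-hard, even if all methods are public. By Theorem 2, it is $\mathbf F_\omega$-complete for bounded specifications.*
2. *For $\delta$-safe components with only public methods, no primitive recursive function of the input size bounds the least width of a valid witness invariant.*
3. *For $K=\infty$, no recursively enumerable set contains all $\delta$-safe instances and only safe ones. This holds for closed components, and also for components with exactly one private method.*

The proof, in Appendix A.3, represents a counter by the pending calls of a method. If the method is private, the counter is exact. If it is public, the context can supply the call that a decrement of an empty counter is waiting for.

### 4.5 Discussion

Kamburjan (2023) compares post-regions by their precision and by how many proofs survive a change of the program. In the setting of Theorem 2, precision can be raised to any tolerance $\delta$ while reuse is kept. For a fixed witness invariant, adding a method or changing a body affects only the obligation of that method. Changing a guard also affects (4) for the shapes that contain the method.

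The cost lies in the size of the invariant. By Theorem 4, every analysis that is complete for robust safety takes non-primitive recursive time, so lightweight analyses are necessarily incomplete. The algorithm above is not meant as a practical tool.

## 5 Related Work

**Deductive Verification.** Post-regions and their generation from guaranteed calls and controllers are due to Kamburjan (2021, 2023). Witnesses generalize these two sources of pending processes. Kamburjan and Lienhardt (2023) extend the approach to control that is delegated to other objects. Brieger et al. (2024) give a compositional calculus for synchronously communicating hybrid programs. It needs no robustness assumption, but its completeness is relative to an undecidable logic.

**Robustness.** Fränzle (1999) and Ratschan (2014) show that robust safety of hybrid systems can be verified algorithmically, and Ratschan (2018) derives converse theorems for certificates. Gao et al. (2014) give $\delta$-decision procedures for bounded reachability. Abou El Wafa and Platzer (2026) prove completeness for robust reachability. Platzer and Qian (2026) prove completeness and approximate decidability for robust safety of differential equations on bounded horizons, under a weaker robustness assumption than ours. All these results concern a fixed number of variables. The idea behind Lemma 3 is the extremal shift, or control with a guide, of Krasovskii and Subbotin (1988). We adapt it to partial assignments and to arbitrarily many timers.

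**Asynchronous Programs.** Ganty and Majumdar (2009) prove undecidability for real-time event-driven programs. The closed case of Theorem 4(3) is a robust variant of their result. Delzanno et al. (2025) prove undecidability for a contract language whose urgent events cannot be raised directly by the environment, and are thus private in our sense. Decidability is known for classes of untimed actors (de Boer et al. 2014) and for tasks with deadlines (Abdulla et al. 2018). None of these models has differential equations.

**Well-Structured Systems.** Our forest is the standard procedure for downward-compatible systems (Finkel and Schnoebelen 2001). Insertion errors are known to give decidability for counter automata (Demri and Lazić 2009). Encoding clock regions as words is familiar from timed Petri nets (Abdulla and Nylén 2001) and one-clock alternating automata (Ouaknine and Worrell 2005; Lasota and Walukiewicz 2008). In our setting no faults are assumed: the insertions are the calls of legitimate clients.

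## 6 Conclusion

Quantifying over all contexts makes the pool of public processes monotone. For bounded specifications in our calculus, this makes robust safety provable from finitely many witnesses and decidable up to any tolerance. For timed components with boundedly many private processes, the same holds exactly.

**Future Work.** Our invariants may relate the fields of several objects, but we do not split them into invariants of single objects. This decomposition remains open, as do extensions to futures and to object creation inside a component.

## A Proofs

### A.1 Proof for Lemma 3

Let $\hat c\in\Gamma$ track $c$ with offset $\theta$. Every coordinate of the error $e=(\theta,x-\hat x)$ has absolute value at most $\rho+\eta$. Since $2\eta\le\rho$ and $\mathrm{cut}$ is 1-Lipschitz,

$$|s-\hat s|\le2\rho,\qquad|\mathrm{cut}(r)-\hat r|\le|\theta|+\eta\le2\rho,\qquad2\rho\le\delta/8.\tag{7}$$

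As $\hat c$ is $\delta$-good, $c$ is good, and both stores lie in $Z$. An initial configuration is tracked, with offset 0, by its rounding, which is a $\delta$-initial guide.

**Activations.** Let $c$ run $p=(m,a,r)$ with results $z$ and $C$. If $p$ is newly called, the guide calls the same process. Otherwise it uses the partner of $p$. Denote the guide's process by $\hat p$.

Let $\hat z$ be the rounding of $z$. Obtain $\hat C$ from $C$ by adding $\theta$ to all timers and then rounding timers and arguments. The process $(m,a,\mathrm{cut}(r))$ is enabled in $s$, and by (7),

$$\big(s,(m,a,\mathrm{cut}(r)),z,C\big)\approx_\delta(\hat s,\hat p,\hat z,\hat C).$$

So running $\hat p$ with results $\hat z,\hat C$ is a guide step, and its target lies in $\Gamma$.

We keep the offset. The shifted timers exceed $-1$, so the new processes satisfy Definition 8, as do the assigned discrete fields. Assigned physical fields now have error at most $\eta$ and contribute 0 to $d(e)^2$. All other contributions are unchanged. Hence the new guide tracks the new configuration.

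**Evolutions.** Let $c(t)$, for $t\in[0,T]$, be an evolution, and let $\hat c\in\Gamma$ track $c(t_0)$ with offset $\theta_0$. Keep $\hat c$ fixed and put $\theta(t)=\theta_0+t-t_0$. Then $r(t)+\theta(t)$ is constant for every process. So the only condition of Definition 8 that can fail is $d(e(t))\le\rho$, where

$$e(t)=(\theta(t),x(t)-\hat x),\qquad e'(t)=F(s(t)).$$

Let $t_1\in[t_0,T]$ be maximal such that this condition holds on $[t_0,t_1]$. If $t_1=T$, we are done.

Otherwise write $e$, $s$ and $\theta$ for the values at $t_1$. Then $d(e)=\rho$. Let $\xi$ be $e$ minus its nearest point in the cube, so that $\|\xi\|=\rho$. The function $d^2$ is continuously differentiable and has gradient $2\xi$ at $e$. Maximality of $t_1$ therefore gives

$$\langle\xi,F(s)\rangle\ge0.\tag{8}$$

Let $\Delta$ be the rounding of $h\big(F(\hat s)+\frac{\delta}{4\rho}\xi\big)$. By (5),

$$\Delta/h=F(\hat s)+\frac{\delta}{4\rho}\,\xi+\epsilon,\qquad\|\epsilon\|\le\frac{(n+1)\eta}{h}\le\frac\delta{16}.$$

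*The vector $\Delta$ defines a tick.* Its deviation is at most $\delta/4+\delta/16\le\delta/2$. Moreover, each process $(m,a,r)$ of $c(t_1)$ satisfies its conjunct of the post-region. If $r\ge0$, then $\hat r\ge-\delta/8$ by (7). Otherwise its guard fails at points arbitrarily close to $(s,a)$, and hence at a point within $\delta/2$ of $(\hat s,\hat a)$. In both cases its partner is not $\delta/2$-overdue.

*The tick reduces the error.* Take the tick and use the offset $\theta-\Delta_0$. The conditions on timers persist, by (6) and because $\mathrm{cut}$ is 1-Lipschitz. The new error is $e-\Delta$. We have $\|F(\hat s)-F(s)\|\le2L\rho=\delta/8$, so (8) and (5) yield

$$\langle\xi,\Delta\rangle\ge h\rho\Big(\frac\delta4-\frac\delta8-\frac\delta{16}\Big)=\frac{h\rho\delta}{16},\qquad\|\Delta\|^2\le h^2(M+1)^2=\frac{h\rho\delta}{16}.$$

Since $e-\xi$ lies in the cube,

$$d(e-\Delta)^2\le\|\xi-\Delta\|^2\le\rho^2-\frac{h\rho\delta}{16}.$$

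The new guide thus lies in $\Gamma$ and tracks $c(t_1)$. We repeat the argument from $t_1$.

While the configuration is tracked, $\|e'\|\le M$. As $d$ is 1-Lipschitz, consecutive ticks are at least $\big(\rho-\sqrt{\rho^2-h\rho\delta/16}\big)/M>0$ time units apart. So $T$ is reached after finitely many ticks. ∎

### A.2 Proof for Theorem 3

**Decidability and completeness.** In a timed component, every evolution of duration $T>0$ is a (time) step. Indeed, suppose that a process is enabled at some $t<T$. At time $T$ its timer is negative and all clocks are strictly larger, so they lie in the interior of its guard. This contradicts the post-region.

We explore only activations and evolutions, so every timer starts at an integer. Regard a timer $r$ as the clock $D-r$, and let $H\ge D$ bound all constants with which clocks are compared. Two configurations are *equivalent* if they have the same discrete fields and their clock valuations lie in the same region for $H$ (Alur and Dill 1994), under some bijection of processes that preserves methods and arguments.

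Guards, branch conditions, post-regions and $\mathsf{safe}$ are unions of regions. Region equivalence is preserved by resets, by removing clocks, and by adding clocks with integer values. Equivalent valuations pass through the same regions as time advances. So equivalence is a bisimulation for activations and evolutions. Each class has an arithmetic definition and finitely many successor classes, which are computable.

We encode a good class as a word of multisets. Its *items* are the physical fields and the processes. Label each item with its field name, or its method and argument, and with the integer part of its clock, or $\top$ if the clock exceeds $H$. The first letter contains the items whose clock is an integer or exceeds $H$. It also contains one marker, which records the discrete fields and the number of private processes. The other letters group the remaining items by equal fractional part, in increasing order. There are finitely many labels and markers, so this is a word over some $\mathbb N^d$.

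Suppose that the word of a class $X$ embeds into that of $Y$. Then the markers agree, the first letters are matched, and all unmatched items are public processes. Deleting these from any member of $Y$ gives a member of $X$.

Build the forest of classes from the initial ones. Expand a node unless the word of a proper ancestor embeds into its word, and stop if a node is not good. By Fact 2 this terminates within an $F_{\omega^{\omega^\omega}}$-bound. Every node contains a reachable configuration, so a node that is not good refutes safety.

If all nodes are good, let $I_w$ define the union of the nodes of shape $w$. A configuration that satisfies $\mathcal I$ is $\sqsupseteq$ a member of an expanded node. By Lemma 1 and restriction of evolutions, its activations and evolutions preserve $\mathcal I$. So $\mathcal I$ is valid, and the component is safe by Theorem 1.

**Hardness.** A *Petri data net* has a finite set $\Pi$ of places. A marking is a finitely supported map $\mu:(0,1)\to\mathbb N^\Pi$. A transition is a sequence $(\alpha_1,\beta_1),\dots,(\alpha_k,\beta_k)$ of pairs of vectors. It fires at points $\phi_1<\dots<\phi_k$ with $\mu(\phi_i)\ge\alpha_i$, and replaces each $\mu(\phi_i)$ by $\mu(\phi_i)-\alpha_i+\beta_i$. Coverability asks whether a marking above an order-isomorphic copy of $\mu_1$ is reachable from $\mu_0$. It is $\mathbf F_{\omega^{\omega^\omega}}$-hard (Haddad et al. 2012).

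A *backward step* on a marking $\nu$ replaces each $\nu(\phi_i)$ by $\max(\nu(\phi_i)-\beta_i,0)+\alpha_i$. It is monotone, and it yields the least marking from which that firing leads above $\nu$. So coverability holds if and only if the following sequence can lead from the empty marking to the empty marking:

1. add a copy of $\mu_1$;
2. take any number of backward steps;
3. subtract a copy of $\mu_0$, truncating at 0.

The first and last operations are themselves backward steps of suitable transitions.

Our component performs one backward step per *round* of one time unit. It has clocks $x$ and $y$. Its discrete fields hold the stage of the sequence, the current transition, an index $i$, and a vector $\mathit{debt}$. The last two are initially 0. All methods are public and have guard $\mathsf{true}$.

- If $0<x<1$, $y>0$ and $i<k$, method `next` increments $i$, resets $y$, and sets $\mathit{debt}:=\beta_i$. It then calls each $\mathtt{tok}_\pi$ exactly $\alpha_i(\pi)$ times with delay 1. If $x=1$ and $i=k$, it resets $x$ and $i$ and chooses the transition of the next round. Otherwise it does nothing.
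- If $y=0$ and $\mathit{debt}(\pi)>0$, method $\mathtt{tok}_\pi$ decrements $\mathit{debt}(\pi)$. Otherwise it calls itself with delay 1.

After the sequence there is a final round with $k=0$, in which running any $\mathtt{tok}_\pi$ leads to a sink state. Completing this round is the only violation of safety.

In a violating run, round $j$ occupies the time interval $[j,j+1]$. Call a token process *genuine* if it was called by `next` or by a genuine process. Let $\nu_j(\phi)$ count the genuine processes created at time $j+\phi$. By urgency, they run exactly at time $j+1+\phi$. Tokens vanish only at the instants $\phi_i$ at which `next` increments $i$, and at most $\beta_i$ of them vanish there. Hence $\nu_{j+1}$ is at least the result of the backward step on $\nu_j$. The final round can be completed only if the preceding marking is empty. By monotonicity, coverability holds.

Conversely, let the context call only `next`, at the required instants, and schedule it before the tokens. Then the backward steps are simulated exactly, so coverability gives a violation. ∎

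### A.3 Proof for Theorem 4

A counter machine $\mathcal M$ has finitely many states, including $q_0$ and $q_f$, and instructions $(q,\mathit{op},q')$, where $\mathit{op}$ is $\mathsf{inc}\,j$, $\mathsf{dec}\,j$ or $\mathsf{zero}\,j$. It starts in $q_0$ with empty counters. Let $J$ be a set of counters. In a *$J$-run*, $\mathsf{dec}\,j$ on an empty counter leaves it empty if $j\in J$, and is blocked otherwise.

We build a component $O(\mathcal M,J)$ with $D=0$. It has a physical field $x$ with $x'=4-x$. An integer field $\mathit{pc}$ holds a state, an instruction, or a sink value $\mathsf{dead}$. The constructor sets $\mathit{pc}=q_0$ and $x=0$, and calls `step`.

- Method `step` has the guard "$\mathit{pc}$ is a state, or $\mathit{pc}$ is a $\mathsf{zero}$ instruction and $x\ge2$". In a state, it chooses an outgoing instruction or moves to $\mathsf{dead}$. For $\mathsf{inc}\,j$ it calls $\mathtt{tok}_j$ and moves to the target state. For the other instructions it stores the instruction in $\mathit{pc}$ and sets $x:=0$. At a $\mathsf{zero}$ instruction it moves to the target state. It always ends by calling itself.
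- Method $\mathtt{tok}_j$ has the guard "$\mathit{pc}$ is a $\mathsf{dec}\,j$ or $\mathsf{zero}\,j$ instruction". It moves to the target state in the first case, and to $\mathsf{dead}$ in the second.

Method $\mathtt{tok}_j$ is public if and only if $j\in J$, while `step` may be public or private. Let $\mathsf{safe}\equiv\mathit{pc}\ne q_f\wedge|x|\le5$. Let $K=0$ if all methods are public, and $K=\infty$ otherwise.

**Lemma 4.** *If a $J$-run reaches $q_f$, then $O(\mathcal M,J)$ is unsafe. Otherwise it is $\delta$-safe for $\delta=1/10$.*

*Proof.* A $J$-run is simulated by keeping as many $\mathtt{tok}_j$ pending as counter $j$ indicates. For a decrement of an empty counter, the context calls $\mathtt{tok}_j$. During a zero test of an empty counter, no process is enabled until $x=2$.

Conversely, consider a sequence of $\delta$-steps from a $\delta$-initial configuration. The field $x$ stays in $[-\delta,4+\delta]$, and $\mathit{pc}$ is not perturbed. So only $\mathit{pc}=q_f$ can violate $\delta$-goodness. In that case $\mathit{pc}$ has traced a sequence of instructions from $q_0$ to $q_f$.

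Let $\ell_j$ count the pending $\mathtt{tok}_j$ that were called by `step`. We show by induction that the instructions form a $J$-run whose counter values satisfy $\kappa_j\le\ell_j$, with equality for $j\notin J$.

An increment raises both numbers. A decrement lowers $\ell_j$ by at most one, and by exactly one if $j\notin J$.

A completed test $\mathsf{zero}\,j$ moves $x$ from at most $\delta$ to at least $2-\delta$, at a speed of at most $4+2\delta$. It therefore lasts more than $0.4$ time units, and timers fall by more than $0.36$. A token called by `step` has a timer of at most $\delta$, so it would become $\delta$-overdue while time still has to pass. It would then have to run and set $\mathit{pc}$ to $\mathsf{dead}$. Hence $\ell_j=0$, and so $\kappa_j=0$. ∎

**Part 1.** In a *lossy* machine, counters may decrease spontaneously. Reachability between two configurations with empty counters is $\mathbf F_\omega$-hard for these machines (Schnoebelen 2010; Schmitz 2016).

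Reverse all instructions, exchange increments with decrements and source with target, and append zero tests of all counters. This gives state reachability for a machine whose counters may increase spontaneously.

Let $J$ contain all counters. A $J$-run is a run with spontaneous increases. Conversely, the instructions of a run with increases form a $J$-run, because the counters of the $J$-run are never larger and so pass all zero tests. Reachability by $J$-runs is thus $\mathbf F_\omega$-hard. Apply Lemma 4 with `step` public.

**Part 2.** Let all methods be public, and let $\mathcal I$ be valid for $O(\mathcal M,J)$ with width at most $N$. Let $\mathcal M_N$ be the finite system of $J$-runs in which, in addition, an increment leaves a counter of value $N$ unchanged.

We claim that for each reachable $(q,\kappa)$ of $\mathcal M_N$ there is a configuration that satisfies $\mathcal I$, has $\mathit{pc}=q$, has no positive timers, and has at most $\kappa_j$ pending $\mathtt{tok}_j$ for each $j$. This holds initially.

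For the induction step, simulate the instruction as in Lemma 4, letting the context call `step` or $\mathtt{tok}_j$ whenever one is needed and none is pending. The result satisfies $\mathcal I$ by Theorem 1. Now remove all processes except the witnesses. At most $N$ remain, which proves the claim.

It follows that $\mathcal M_N$ does not reach $q_f$. On the other hand, for every $N$, the instructions of a $J$-run can be executed in $\mathcal M_N$, with counters that are never larger.

Suppose that the width had a primitive recursive bound $N$. By Lemma 4, a $J$-run would then reach $q_f$ if and only if $\mathcal M_N$ does. This could be decided in primitive recursive time, which contradicts Part 1.

**Part 3.** For ordinary two-counter machines, unreachability of $q_f$ is not recursively enumerable (Minsky 1967). Lemma 4, with $J=\emptyset$ and `step` private, proves the claim for closed components.

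For one private method, add a third counter. Follow every increment or decrement of counter 1 or 2 by the same operation on counter 3. After $q_f$, allow any number of such paired decrements, then test counters 1 and 2 for zero and enter a new final state. Let $J=\{1,2\}$ and let `step` be public, so that only $\mathtt{tok}_3$ is private.

Between pairs of operations, $\kappa_1+\kappa_2-\kappa_3$ is the number of decrements that were applied to an empty counter. In the new final state this number equals $-\kappa_3$, so it is 0. A $J$-run therefore reaches the new final state if and only if the original machine reaches $q_f$. Lemma 4 completes the proof. ∎
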